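\documentclass[english]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\widehat{\boldsymbol{g}}}
\newcommand{\bP}{\boldsymbol{\Phi}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title{A Short Convergence Proof for Distributed Stochastic Optimization with Low Informational Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the algorithm of Li and Assaad in which the nodes of a network maximize a strictly concave average utility from one noisy utility value per node and timeslot. Their main theorem states that the actions converge almost surely to the optimum, provided that they stay bounded. We give a short proof that does not need this proviso. It follows the distance from the actions to a small ball around the optimum. Outside the ball, the slope of the objective eventually dominates the bias of the gradient estimate. Inside it, the bias is multiplied by zero. One expansion of a square then gives a nonnegative supermartingale, whose convergence proves the theorem. The same argument covers constrained actions and incomplete exchange of utilities, and the same expansion yields the convergence rate.
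\end{abstract}

\section{Introduction}

In many networks a node can measure its own utility but cannot compute a derivative of the global one. For this situation Li and Assaad \cite{LA} introduced distributed optimization using stochastic perturbation (DOSP). Every node perturbs its action at random, the nodes share the utilities that they observe, and every node moves by a multiple of its perturbation times the observed total. The main result \cite[Theorem~1]{LA} is that almost surely bounded iterates converge almost surely to the maximizer $\ba^*$. Theorems~2 and~3 of \cite{LA} extend it to constrained actions and to incomplete information.

The difficulty has three sources: \emph{i}) the gradient estimate is biased, and the accumulated bias may be infinite; \emph{ii}) the objective is strictly but not strongly concave; \emph{iii}) the variance of the estimate grows with the action.

In this paper we deal with all three by measuring the distance to a ball around $\ba^*$. The proof consists of two routine moment bounds and one drift inequality, and it is given in full in Appendices~A and~B. It needs no separate analysis of the accumulated noise and no limiting differential equation. Boundedness of the iterates becomes a conclusion. The only probabilistic limit theorem used is Doob's \cite{Doob}: \emph{a nonnegative supermartingale converges almost surely to a finite limit}.

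Section~\ref{sec:related} reviews earlier arguments and Section~\ref{sec:model} fixes the model. Section~\ref{sec:example} illustrates the obstacle. Section~\ref{sec:dosp} contains the main theorem and its constrained version. Sections~\ref{sec:incomplete} and~\ref{sec:rate} treat incomplete information and rates, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

The proof in \cite{LA}, whose arXiv version we follow, splits each step into gradient, bias and noise. It bounds the bias and the second moment, controls the accumulated noise by a maximal inequality, and ends with a pathwise argument by contradiction for $\|\ba_k-\ba^*\|^2$. We keep the two moment computations, reproved as Lemma~\ref{lem:moments}, and replace the rest. The same decomposition is used in the sequel \cite{LAZ}.

DOSP is close to Spall's one-measurement method \cite{Spall}. The classical analysis of such methods uses the differential equation approach \cite{KC} and assumes bounded iterates. Lauand and Meyn \cite{LM} show that boundedness can fail for a quadratic objective, and they restore it by changing the algorithm. For the Lipschitz utilities of \cite{LA}, Theorem~\ref{thm:main} shows that no change is needed.

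A shorter route applies an almost-supermartingale theorem, such as that of Robbins and Siegmund \cite{RS}, to the squared distance from the solution. Results for one-point estimates such as those of \cite{TK,BLM} assume that the accumulated bias is finite. That condition is not among the hypotheses of \cite{LA}; see Section~\ref{sec:example}.

The devices that we use are classical. Disregarding a small neighborhood of the target goes back to Dvoretzky's theorem \cite{Dv}. The closest argument to ours is the proof of that theorem in \cite{RS} through a truncated distance; see also \cite{NPP}. Liu, Xie and Zhang \cite{LXZ} handle nonsummable errors through the squared distance from a scalar process to an interval, under an almost sure bound on increments that is not available here. Expanding a square about the nearest point of a convex set is familiar from Blackwell \cite{Bl}. The infinite product in our last step is the device of \cite{Gl,RS}. Our contribution is to combine these with a slope bound that concavity makes uniform outside the ball. This settles stability and convergence of DOSP together, without invoking any of those theorems.

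\section{System Model}\label{sec:model}

\subsection{Problem formulation}

Node $i\in\{1,\ldots,N\}$ controls the coordinate $a_i$ of an action $\ba\in\mathcal{A}$, where $\mathcal{A}$ is $\mathbb{R}^N$ or a compact box. Its utility $u_i(\ba,\bS)$ depends on a random state, and the states $\bS_k$ at timeslots $k=0,1,\ldots$ are i.i.d. The goal is to maximize
\[
F(\ba)=\E\sum_{i=1}^N u_i(\ba,\bS).
\]
When $\widehat{\ba}_k$ is played, node $i$ observes
$\widetilde u_{i,k}=u_i(\widehat{\ba}_k,\bS_k)+\eta_{i,k}$.
We write $\|\cdot\|$ for the Euclidean norm. The \emph{past} at timeslot $k$ consists of the initial action and all variables drawn before $k$, and $\E_k$ denotes expectation given the past.

\subsection{Basic assumptions}

\begin{itemize}
\item \emph{A1} (objective). $F$ is strictly concave and twice continuously differentiable, with $|\partial^2F/\partial a_i\partial a_j|\le\alpha_1$. Its gradient vanishes at an interior point $\ba^*$ of $\mathcal{A}$.
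\item \emph{A2} (local utilities). Each $u_i(\cdot,\bS)$ is $L_{\bS}$-Lipschitz. Both $L_{\bS}$ and $u_i(\ba^*,\bS)$ have finite second moments.
\item \emph{A3} (noise). Given the past, $\widehat{\ba}_k$ and $\bS_k$, each $\eta_{i,k}$ has mean zero and variance at most $\alpha_4$.
\end{itemize}

These assumptions and \emph{A4}--\emph{A7} below are those of \cite{LA}, with the moment and independence conditions used in its Appendices~A, B, E and~F written out. The wording of \emph{A1} in \cite{LA} also admits a weaker reading, which is covered in Remark~\ref{rem:weak}.

\section{Motivating Example}\label{sec:example}

Take $N=1$, step-size $\beta_k$, and perturbations $\pm\gamma_k$ with equal probabilities. The mean DOSP step from $a$ is
\[
\tfrac12\beta_k\bigl(F(a+\gamma_k)-F(a-\gamma_k)\bigr).
\]
If $F'''(a^*)>0$ and $\gamma_k$ is small, this is positive at $a^*$, and hence just to the right of $a^*$. There the mean step points away from the optimum. A vanishing bias therefore does not by itself make the mean step point inward for all large $k$, as is inferred in \cite[Appendix~C]{LA}.

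One could instead sum the errors caused by the bias, which in general are of order $\beta_k\gamma_k^2$. However, \cite{LA} allows $\beta_k=(k+1)^{-3/4}$ and $\gamma_k=1/\log(k+2)$, for which $\sum_k\beta_k\gamma_k^m=\infty$ for every $m$. What helps is that the region of outward drift shrinks to $\ba^*$. A function that vanishes on a fixed ball around $\ba^*$ eventually ignores that region.

\section{Distributed Optimization Using Stochastic Perturbation}\label{sec:dosp}

\subsection{Algorithm}

Let $\mathcal{A}=\mathbb{R}^N$ and let $\ba_0$ be arbitrary, possibly random. At timeslot $k$ the nodes play $\widehat{\ba}_k=\ba_k+\gamma_k\bP_k$, exchange their observations, and set
\begin{equation}\label{eq:update}
\ba_{k+1}=\ba_k+\beta_k\bg_k,\qquad
\bg_k=\bP_k\sum_{j=1}^N\widetilde u_{j,k}.
\end{equation}
The parameters satisfy the following conditions.
\begin{itemize}
\item \emph{A4} (step-sizes). The deterministic sequences $\beta_k,\gamma_k>0$ tend to zero, $\sum_k\beta_k\gamma_k=\infty$, and $\sum_k\beta_k^2<\infty$.
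\item \emph{A5} (perturbations). The entries $\Phi_{i,k}$ of $\bP_k$ are i.i.d., with mean zero, variance $\alpha_2>0$, and $|\Phi_{i,k}|\le\alpha_3$. The past, $\bP_k$ and $\bS_k$ are independent.
\end{itemize}

\subsection{Convergence results}

We need only two facts about the estimate $\bg_k$.

\begin{lem}\label{lem:moments}
Assume A1--A5 and put $\kappa=\frac12N^{5/2}\alpha_1\alpha_3^3$. There is a constant $M$ such that, for all $k$,
\begin{align}
\|\E_k\bg_k-\alpha_2\gamma_k\nabla F(\ba_k)\|&\le\kappa\gamma_k^2,\label{eq:mean}\\
\E_k\|\bg_k\|^2&\le M(1+\|\ba_k-\ba^*\|^2).\label{eq:second}
\end{align}
\end{lem}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

The following is \cite[Theorem~1]{LA} without its boundedness hypothesis.

\begin{thm}\label{thm:main}
Under A1--A5, the iterates \eqref{eq:update} converge to $\ba^*$ almost surely.
\end{thm}
\begin{IEEEproof}
See Appendix~B.
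\end{IEEEproof}

\begin{remark}\label{rem:weak}
In \cite{LA}, strict concavity is paraphrased as $(\ba-\ba^*)^T\nabla F(\ba)\le0$. This inequality alone is not enough: for $F(\ba)=\max\{1-\|\ba\|^2,0\}^3$, observed exactly, iterates started far from the origin never move. Suppose that concavity in \emph{A1} is replaced by the strict inequality
\begin{equation}\label{eq:weak}
(\ba-\ba^*)^T\nabla F(\ba)<0\quad\text{for all }\ba\ne\ba^*.
\end{equation}
Then Theorems~\ref{thm:main}--\ref{thm:incomplete} remain true under the hypothesis of \cite{LA} that $\sup_k\|\ba_k\|<\infty$ almost surely; see Appendix~E.
\end{remark}

\subsection{Optimization under constraints}

Let $\mathcal{A}=\prod_i[a_{i,\min},a_{i,\max}]$ and
\[
\mathcal{C}_k=\prod_i[a_{i,\min}+\alpha_3\gamma_k,\;a_{i,\max}-\alpha_3\gamma_k].
\]
To keep the played actions feasible, one takes these boxes nonempty, starts in $\mathcal{C}_0$, and uses the Euclidean projection:
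\begin{equation}\label{eq:proj}
\ba_{k+1}=\mathrm{Proj}_{\mathcal{C}_{k+1}}(\ba_k+\beta_k\bg_k).
\end{equation}

\begin{thm}\label{thm:box}
Under A1--A5, the iterates \eqref{eq:proj} converge to $\ba^*$ almost surely.
\end{thm}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

\section{Optimization with Incomplete Information}\label{sec:incomplete}

Now let $N\ge2$, and suppose that node $i$ hears only from a random set $\mathcal{I}_{i,k}$ of other nodes.
\begin{itemize}
\item \emph{A6} (reception). Each $j\ne i$ belongs to $\mathcal{I}_{i,k}$ independently with probability $p\in(0,1]$. The sets are independent of the past and $(\bP_k,\bS_k,\boldsymbol{\eta}_k)$ taken together.
\end{itemize}
Node $i$ replaces its coordinate of $\bg_k$ by
\begin{equation}\label{eq:incomplete}
\widehat g^{(\mathrm I)}_{i,k}=\Phi_{i,k}\Bigl(\widetilde u_{i,k}+\frac{N-1}{|\mathcal{I}_{i,k}|}\sum_{j\in\mathcal{I}_{i,k}}\widetilde u_{j,k}\Bigr),
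\end{equation}
or by zero if $\mathcal{I}_{i,k}$ is empty. Put
\[
q=\mathbb{P}(\mathcal{I}_{i,k}\ne\emptyset)=1-(1-p)^{N-1}>0.
\]

\begin{thm}\label{thm:incomplete}
Under A1--A6, Theorems~\ref{thm:main} and~\ref{thm:box} hold with $\bg^{(\mathrm I)}_k$ in place of $\bg_k$.
\end{thm}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

\section{Convergence Rate}\label{sec:rate}

This section is not needed for Theorems~\ref{thm:main}--\ref{thm:incomplete}. It shows that the bounds of \cite{LA} on $D_k=\E\|\ba_k-\ba^*\|^2$ follow from the same expansion, with a ball of radius zero.

\subsection{General analysis}

\begin{itemize}
\item \emph{A7} (strong concavity). There is $\alpha_5>0$ such that
$(\ba-\ba^*)^T\nabla F(\ba)\le-\alpha_5\|\ba-\ba^*\|^2$ on $\mathcal{A}$.
\end{itemize}
Since \emph{A2} bounds $\nabla F$, \emph{A7} forces $\mathcal{A}$ to be bounded. We therefore consider \eqref{eq:proj} with either estimate, taking $q=1$ for complete information. Let $A=2q\alpha_2\alpha_5$ and $B=2q\kappa$. Let $C$ bound the second moment of the estimate for all $k$, which is possible by \eqref{eq:second}. Choose $K_0$ so that $\ba^*\in\mathcal{C}_{k+1}$ and $A\beta_k\gamma_k<1$ for $k\ge K_0$.

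\begin{thm}\label{thm:rate}
Assume A1--A7. Let $U_k>0$, $\delta<A$ and $\lambda,\mu>0$ satisfy, for $k\ge K_0$,
\[
\frac{U_{k+1}}{U_k}\ge1-\delta\beta_k\gamma_k,\quad
\gamma_k\le\lambda\sqrt{U_k},\quad
\frac{\beta_k}{\gamma_k}\le\mu U_k.
\]
If $\vartheta\ge\sqrt{D_{K_0}/U_{K_0}}$ and $(A-\delta)\vartheta^2\ge B\lambda\vartheta+C\mu$, then $D_k\le\vartheta^2U_k$ for all $k\ge K_0$.
\end{thm}
\begin{IEEEproof}
See Appendix~F, which merges the two inductions of \cite{LA} into one.
\end{IEEEproof}

The choices $U_k=\gamma_k^2$, $\lambda=1$ and $U_k=\beta_k/\gamma_k$, $\mu=1$ give the two bounds of \cite[Theorem~4]{LA}, with the same constants.

\subsection{A special case}

Let $\beta_k=\beta_0(k+1)^{-\nu_1}$ and $\gamma_k=\gamma_0(k+1)^{-\nu_2}$, where $\frac12<\nu_1<1$ and $0<\nu_2\le1-\nu_1$. Put $\nu=\min\{2\nu_2,\nu_1-\nu_2\}$.

\begin{thm}\label{thm:power}
Assume A1--A7. If $\nu_1+\nu_2<1$ or $A\beta_0\gamma_0>\nu$, then $D_k=O(k^{-\nu})$.
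\end{thm}
\begin{IEEEproof}
See Appendix~F.
\end{IEEEproof}

\begin{remark}\label{rem:endpoint}
In \cite[Theorem~5]{LA} this bound is stated for $A\beta_0\gamma_0\ge\max\{2\nu_2,\nu_1-\nu_2\}$. The only such case outside Theorem~\ref{thm:power} is $\nu_1=\frac34$, $\nu_2=\frac14$, $A\beta_0\gamma_0=\frac12$. There the bound can fail; see Appendix~G.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The almost sure convergence of DOSP follows from one inequality for the squared distance to a ball around the optimum. The inequality requires the bias to vanish, but at no particular speed. It also shows that the iterates are bounded, and it is preserved by projection and by random loss of utility reports.

\appendix

\subsection{Proof of Lemma~\ref{lem:moments}}

Averaging over the noise and then over the state gives
$\E_k\bg_k=\E_k[\bP_kF(\ba_k+\gamma_k\bP_k)]$. By Taylor's formula,
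\[
F(\ba_k+\gamma_k\bP_k)=F(\ba_k)+\gamma_k\bP_k^T\nabla F(\ba_k)+\rho_k,
\]
with $|\rho_k|\le\frac12N^2\alpha_1\alpha_3^2\gamma_k^2$. Multiply by $\bP_k$ and average. Since $\E_k\bP_k=\mathbf{0}$, $\E_k[\bP_k\bP_k^T]=\alpha_2\mathbf{I}$ and $\|\bP_k\|\le\sqrt N\alpha_3$, we obtain \eqref{eq:mean}.

Next, $\|\bg_k\|\le\sqrt N\alpha_3\sum_j|\widetilde u_{j,k}|$, and \emph{A2} gives
\begin{align*}
|\widetilde u_{j,k}|\le{}&|u_j(\ba^*,\bS_k)|+|\eta_{j,k}|\\
&+L_{\bS_k}\bigl(\|\ba_k-\ba^*\|+\sqrt N\alpha_3\gamma_k\bigr).
\end{align*}
The sequence $\gamma_k$ is bounded, and so are the conditional second moments of $u_j(\ba^*,\bS_k)$, $\eta_{j,k}$ and $L_{\bS_k}$. Squaring and averaging gives \eqref{eq:second}.

\subsection{Proof of Theorem~\ref{thm:main}}

By conditioning we may take $\ba_0$ deterministic. Then every $\ba_k$ is square integrable, by \eqref{eq:second} and induction. Fix $\varepsilon\in(0,1]$, and let $\mathcal{B}$ be the closed ball of radius $\varepsilon$ around $\ba^*$. Let $\bz_k$ be the point of $\mathcal{B}$ nearest to $\ba_k$, and let
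\[
r_k=\|\ba_k-\bz_k\|=\max\{\|\ba_k-\ba^*\|-\varepsilon,\,0\}.
\]
It suffices to show that $r_k\to0$ almost surely, since $\varepsilon$ can then be sent to zero along a sequence.

\subsubsection{Slope}
For a unit vector $\bv$, the function $t\mapsto\bv^T\nabla F(\ba^*+t\bv)$ vanishes at $0$ and is strictly decreasing, by \emph{A1}. By compactness of the unit sphere, there is $c>0$ such that its value at $t=\varepsilon$, and hence at every $t\ge\varepsilon$, is at most $-c$ for all $\bv$. If $r_k>0$, then $\ba_k=\ba^*+(\varepsilon+r_k)\bv$ and $\ba_k-\bz_k=r_k\bv$ for some unit vector $\bv$. Thus
\begin{equation}\label{eq:slope}
(\ba_k-\bz_k)^T\nabla F(\ba_k)\le-c\,r_k,
\end{equation}
which is also true if $r_k=0$. Choose a deterministic $K$ such that $2\kappa\gamma_k\le\alpha_2c$ for $k\ge K$. For such $k$, \eqref{eq:mean} and \eqref{eq:slope} give
\[
2(\ba_k-\bz_k)^T\E_k\bg_k\le2(\kappa\gamma_k-\alpha_2c)\gamma_kr_k\le-\alpha_2c\,\gamma_kr_k.
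\]

\subsubsection{One step}
Since $\bz_k\in\mathcal{B}$,
\begin{align}
r_{k+1}^2&\le\|\ba_{k+1}-\bz_k\|^2\nonumber\\
&=r_k^2+2\beta_k(\ba_k-\bz_k)^T\bg_k+\beta_k^2\|\bg_k\|^2.\label{eq:square}
\end{align}
As $\|\ba_k-\ba^*\|\le1+r_k$, \eqref{eq:second} gives $\E_k\|\bg_k\|^2\le3M(1+r_k^2)$. Hence, for $k\ge K$,
\begin{equation}\label{eq:drift}
\E_k[1+r_{k+1}^2]\le(1+3M\beta_k^2)(1+r_k^2)-\alpha_2c\,\beta_k\gamma_kr_k.
\end{equation}

\subsubsection{Limit}
Since $\sum_k\beta_k^2<\infty$, the products $P_k=\prod_{j\ge k}(1+3M\beta_j^2)$ are finite and decrease to $1$. Multiplying \eqref{eq:drift} by $P_{k+1}\ge1$ shows that
\[
W_k=P_k(1+r_k^2)+\alpha_2c\sum_{j=K}^{k-1}\beta_j\gamma_jr_j,\qquad k\ge K,
\]
is a nonnegative supermartingale. Almost surely it has a finite limit. The sum in $W_k$ is then nondecreasing and bounded, so it converges, and therefore $r_k$ converges too. The limit of $r_k$ is zero, because $\sum_j\beta_j\gamma_jr_j<\infty$ while $\sum_j\beta_j\gamma_j=\infty$. This proves the theorem.

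\subsection{Proof of Theorem~\ref{thm:box}}

Lemma~\ref{lem:moments} still applies, since $\ba_k$ and $\widehat{\ba}_k$ lie in $\mathcal{A}$. In Appendix~B, take $\varepsilon$ so small that $\mathcal{B}$ lies in the interior of $\mathcal{A}$, and take $K$ so large that also $\mathcal{B}\subseteq\mathcal{C}_{k+1}$ for $k\ge K$. The projection is nonexpansive and fixes $\bz_k$. So the equality in \eqref{eq:square} becomes ``$\le$'', and nothing else changes.

\subsection{Proof of Theorem~\ref{thm:incomplete}}

Write \eqref{eq:incomplete} as $\Phi_{i,k}\sum_jw_{ij}\widetilde u_{j,k}$, with weights $w_{ij}\in[0,N]$ determined by $\mathcal{I}_{i,k}$. The weight $w_{ii}$ is the indicator of $\mathcal{I}_{i,k}\ne\emptyset$ and has mean $q$. The other $N-1$ weights have equal means by symmetry, and they sum to $(N-1)w_{ii}$. So each has mean $q$ as well. By independence and the bound on the weights,
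\[
\E_k\bg_k^{(\mathrm I)}=q\,\E_k\bg_k,\qquad
\|\bg_k^{(\mathrm I)}\|\le N^{3/2}\alpha_3\sum_j|\widetilde u_{j,k}|.
\]
Appendix~A now gives \eqref{eq:mean} and \eqref{eq:second} for $\bg_k^{(\mathrm I)}$, with constants $q\alpha_2$, $q\kappa$ and a larger $M$. Appendices~B and~C use nothing else about the estimate.

\subsection{Proof of Remark~\ref{rem:weak}}

Fix an integer $R>1$. By \eqref{eq:weak} and compactness, there is $c>0$ such that $\bv^T\nabla F(\ba^*+t\bv)\le-c$ whenever $\|\bv\|=1$, $\varepsilon\le t\le R$ and $\ba^*+t\bv\in\mathcal{A}$. Define $K$ and $W_k$ with this $c$, and let $\tau$ be the first $k\ge K$ with $\|\ba_k-\ba^*\|>R$. Then \eqref{eq:drift} holds for $K\le k<\tau$, so $W_{\min\{k,\tau\}}$ is a nonnegative supermartingale. As before, $r_k\to0$ almost surely on $\{\tau=\infty\}$. This event contains $\{\sup_k\|\ba_k-\ba^*\|\le R\}$, and it remains to take the union over $R$.

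\subsection{Proof of Theorems~\ref{thm:rate} and~\ref{thm:power}}

Use \eqref{eq:square} with $\varepsilon=0$, so that $\bz_k=\ba^*$. By \eqref{eq:mean}, with the factor $q$ from Appendix~D, together with \emph{A7} and $\E\|\ba_k-\ba^*\|\le\sqrt{D_k}$, we have for $k\ge K_0$
\[
D_{k+1}\le(1-A\beta_k\gamma_k)D_k+B\beta_k\gamma_k^2\sqrt{D_k}+C\beta_k^2.
\]
The right side increases with $D_k$. So $D_k\le\vartheta^2U_k$ implies
\begin{align*}
D_{k+1}&\le U_k\bigl(\vartheta^2-\beta_k\gamma_k(A\vartheta^2-B\lambda\vartheta-C\mu)\bigr)\\
&\le\vartheta^2U_k(1-\delta\beta_k\gamma_k)\le\vartheta^2U_{k+1}.
\end{align*}
Theorem~\ref{thm:rate} follows by induction.

For Theorem~\ref{thm:power}, take $U_k=(k+1)^{-\nu}$, $\lambda=\gamma_0$ and $\mu=\beta_0/\gamma_0$. By convexity, $U_{k+1}/U_k\ge1-\nu/(k+1)$. Under either hypothesis there is $\delta<A$ with $\nu/(k+1)\le\delta\beta_k\gamma_k$ for all large $k$. Apply Theorem~\ref{thm:rate} with $K_0$ and $\vartheta$ large enough.

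\subsection{Proof of Remark~\ref{rem:endpoint}}

Take complete information, $\mathcal{A}=[-1,1]^N$ and $u_i=-a_i^2/2$. Let all $\Phi_{i,k}$ and $\eta_{i,k}$ be independent uniform signs. With $\beta_0=\gamma_0=\frac12$ we have $A=2$ and $\beta_k\gamma_k=1/(4(k+1))$. The coordinate $\widehat g_{1,k}$ is uniformly bounded, with $\E_k\widehat g_{1,k}=-\gamma_ka_{1,k}$ and $\E_k\widehat g_{1,k}^2\ge1$.

Put $V_k=\E a_{1,k}^2\le D_k$ and $Q_k=\E a_{1,k}^4$, and suppose that $V_k=O(k^{-1/2})$. Expanding the fourth power gives
\[
Q_{k+1}\le\tfrac{k}{k+1}Q_k+O(\beta_k^2V_k+\beta_k^4)=\tfrac{k}{k+1}Q_k+O(k^{-2}),
\]
so $Q_k=O(k^{-1}\log k)$. For large $k$, the projection changes the first coordinate only if $|a_{1,k}|>\frac12$, which has probability at most $16Q_k$. Since $\ba_k\in\mathcal{C}_{k+1}$, it then lowers the square of that coordinate by $O(\beta_k)$. The expected loss is $O(\beta_kQ_k)=o(\beta_k^2)$. Hence, for large $k$,
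\[
V_{k+1}\ge\bigl(1-\tfrac1{2(k+1)}\bigr)V_k+\tfrac12\beta_k^2\ge\sqrt{\tfrac k{k+1}}\,V_k+\tfrac12\beta_k^2.
\]
Thus $\sqrt k\,V_k$ increases by at least $1/(8(k+1))$ at step $k$ and is unbounded, a contradiction.

\begin{thebibliography}{99}
\bibitem{LA} W.~Li and M.~Assaad, ``Distributed stochastic optimization in networks with low informational exchange,'' arXiv:1807.11190, 2018.
\bibitem{Doob} J.~L. Doob, \emph{Stochastic Processes}. Wiley, 1953.
\bibitem{LAZ} W.~Li, M.~Assaad, and S.~Zheng, ``Distributed derivative-free learning method for stochastic optimization over a network with sparse activity,'' arXiv:2104.09387, 2021.
\bibitem{Spall} J.~C. Spall, ``A one-measurement form of simultaneous perturbation stochastic approximation,'' \emph{Automatica}, vol.~33, pp.~109--112, 1997.
\bibitem{KC} H.~J. Kushner and D.~S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.
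\bibitem{LM} C.~K. Lauand and S.~Meyn, ``Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing,'' arXiv:2612.16645, 2026.
\bibitem{RS} H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp.~233--257.
\bibitem{TK} T.~Tatarenko and M.~Kamgarpour, ``Payoff-based approach to learning Nash equilibria in convex games,'' arXiv:1611.10156, 2016.
\bibitem{BLM} M.~Bravo, D.~S. Leslie, and P.~Mertikopoulos, ``Bandit learning in concave $N$-person games,'' arXiv:1810.01925, 2018.
\bibitem{Dv} A.~Dvoretzky, ``On stochastic approximation,'' in \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1956, pp.~39--55.
\bibitem{NPP} M.~Neri, N.~Pischke, and T.~Powell, ``An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation,'' arXiv:2504.12922, 2025.
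\bibitem{LXZ} X.~Liu, Z.~Xie, and S.~Zhang, ``Extensions of Robbins-Siegmund theorem with applications in reinforcement learning,'' \emph{J. Mach. Learn. Res.}, vol.~27, 2026, arXiv:2509.26442.
\bibitem{Bl} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, pp.~1--8, 1956.
\bibitem{Gl} E.~G. Gladyshev, ``On stochastic approximation,'' \emph{Theory Probab. Appl.}, vol.~10, pp.~275--278, 1965.
\end{thebibliography}

\end{document}
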